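# Conformalized early stopping can afford (almost) $\sqrt n$ checkpoints

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformalized early stopping (CES) uses one hold-out sample both to choose among $T$ stored checkpoints of a neural network and to calibrate its predictions. Its coverage guarantee is exact, but it averages over hold-out samples, and a practitioner has only one. This paper determines how many checkpoints CES can handle before that average becomes misleading. With $n$ hold-out observations, coverage conditional on those observations is asymptotically guaranteed if and only if $T=o(\sqrt n)$. More precisely, keeping the conditional error below $\alpha+\epsilon$ with probability $1-\delta$ requires, in the worst case,
$$n\asymp \frac{\alpha\log(T/\delta)}{\epsilon^2}+\frac{T^2}{\epsilon\,\delta^2}.$$
The naive heuristic that CES was designed to replace needs only the first term. Beyond the threshold, CES for classification and for quantile regression can have zero conditional coverage, and CES p-values can drive the false discovery rate of the Benjamini–Hochberg procedure close to one. The upper bound rests on a sharp, distribution-free stability inequality for the minimizer of an additive loss.

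## 1 Introduction

Early stopping and conformal calibration both consume hold-out data. The former selects the checkpoint with the smallest hold-out loss, and the latter turns a fixed model into prediction sets or p-values [1]. Using the same observations for both steps is tempting, but this *naive benchmark* has no exact guarantee, because the selected model has seen the calibration data and has not seen the test point. Liang, Zhou and Sesia [2] removed that asymmetry by adding the test point to the hold-out loss. Their method, *conformalized early stopping* (CES), is marginally valid for any number $T$ of checkpoints. They accordingly treat $T$ as a matter of memory and computing time, and suggest values such as 100 or 1000.

In applications, the hold-out sample is collected once and then serves for all future predictions. What the user experiences is therefore the error rate conditional on that sample. For a single model, this rate concentrates near the nominal level [3], and a union bound extends the conclusion to any one model selected among exponentially many. It is natural to expect the same of CES, which calibrates the same models more carefully. However, CES may select a different checkpoint for each test point, and a mixture of well-calibrated models need not be well calibrated. This raises two questions. How often does the test point decide where training stops? And how many checkpoints can be stored before this matters?

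This paper answers both questions without assumptions on the data distribution, the loss, or the models. We prove that two independent test points receive different checkpoints with probability $O(T/\sqrt n)$, and that this order is attained. A version of this inequality for many test points then gives the worst-case sample complexity of CES up to universal constants.

The result reverses the expected comparison between the two methods. The naive benchmark is conditionally reliable whenever $\log T=o(n)$. In the worst case, CES starts to fall behind it around $T=n^{1/4}$ and breaks down at $T\asymp n^{1/2}$. These thresholds lie within the recommended range. For instance, with $n=500$ and $T=100$, nominal 90% prediction sets can cover at most 76% of the test points for more than one hold-out sample in six.

Section 2 presents the results, first for general losses and scores and then for the specific procedures of [2]. Section 3 evaluates the bounds at realistic sample sizes, and Section 4 discusses their limitations. The worst-case construction and all proofs are in the Appendices.

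### Related Work

CES builds on the integrative conformal p-values of [4]. The coverage lost by naive data reuse is bounded in [5, 6]. The method of [7] also involves the test point in model selection, but it minimizes the size of the prediction sets. Its sets contain the naive ones when the minimizer is unique, so the phenomenon studied here does not arise for it.

CES is a form of full conformal prediction, which Bian and Barber [8] showed can fail conditionally on the data. Their counterexample is an algorithm that reads a modular sum of the observations, and our lower bound borrows this "clock" idea. The new issue is that CES must minimize an additive loss, so the clock has to be built out of checkpoints, and we determine how many are needed. Positive results for full conformal prediction have been obtained by assuming algorithmic stability [9, 10] or a high-dimensional regression model [11]. Here, stability is proved rather than assumed.

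For a fixed distribution and a fixed finite class of binary classifiers, empirical risk minimization is known to be stable at rate $n^{-1/2}$, with constants that depend on both [12, 13]. The closest uniform result we know is Kane's bound on the average sensitivity of an intersection of halfspaces [14]. Applied to each checkpoint, it gives $O(T\sqrt{\log T/n})$ for two test points. Our proof starts from Kane's argument. It also uses a conditioning device in the spirit of [15] and an entropy inequality familiar from [16]. We add a random ordering of the competitors, which removes the logarithm, and an inequality for many test points at once, which gives the correct dependence on $\epsilon$.

Finally, the Benjamini–Hochberg (BH) procedure [17] controls the false discovery rate with split conformal p-values [18], while corrections are used when the model depends on the test point [4, 19]. That BH can be anti-conservative for conditionally independent p-values is not new; see [20] for a recent study. We show that CES can generate every dependence structure of that kind.

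## 2 Methods

### 2.1 Conformalized Early Stopping and Conditional Errors

We condition on the training data throughout, so the checkpoints are fixed. An *instance* consists of a distribution $P$ and, for each checkpoint $t\in[T]=\{1,\ldots,T\}$, a measurable real-valued loss $\ell_t$ and nonconformity score $s_t$. Large scores indicate atypical points. The hold-out sample $\mathcal D=(Z_1,\ldots,Z_n)$ and the test points $Z_{n+1},Z_{n+2},\ldots$ are i.i.d. from $P$. Any noise used to randomize the scores is regarded as part of $Z_i$.

Let $L_t=\sum_{i=1}^n\ell_t(Z_i)$. The naive benchmark and CES select, respectively,
$$\hat t_0=\arg\min_{t\in[T]} L_t,\qquad \hat t(z)=\arg\min_{t\in[T]}\{L_t+\ell_t(z)\},$$
where $z$ is the test point and ties go to the smallest index. The conformal p-value based on checkpoint $t$ is
$$u_t(z)=\frac{1+|\{i\in[n]:s_t(Z_i)\ge s_t(z)\}|}{n+1}.$$
CES rejects $z$ at level $\alpha\in(0,1)$ if $u_{\hat t(z)}(z)\le\alpha$. In outlier detection, this means that $z$ is declared an outlier. In supervised problems, $z=(x,y)$ and the label $y$ is left out of the prediction set at $x$.

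The conditional error rates of checkpoint $t$ and of CES are
$$\mathcal E_t=\mathbb P[u_t(Z_{n+1})\le\alpha\mid\mathcal D],\qquad \mathcal E_{\rm ces}=\mathbb P[u_{\hat t(Z_{n+1})}(Z_{n+1})\le\alpha\mid\mathcal D],$$
and that of the naive benchmark is $\mathcal E_{\rm naive}=\mathcal E_{\hat t_0}$. The guarantee in [2] is $\mathbb E[\mathcal E_{\rm ces}]\le\alpha$. We study the worst-case failure probabilities
$$\Delta_{\rm ces}=\sup\mathbb P[\mathcal E_{\rm ces}>\alpha+\epsilon],\qquad \Delta_{\rm naive}=\sup\mathbb P[\mathcal E_{\rm naive}>\alpha+\epsilon],$$
where the suprema are over all instances with $T$ checkpoints. Since checkpoints can be duplicated, it makes no difference to allow fewer than $T$.

### 2.2 The Reliability of the Naive Benchmark

For each fixed $t$ and any $\epsilon>0$, the argument of Vovk [3], recalled in Appendix A2, gives
$$\mathbb P[\mathcal E_t>\alpha+\epsilon]\le\exp\left(-\frac{n\epsilon^2}{2(\alpha+\epsilon)}\right).\tag{1}$$
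The naive benchmark uses the same checkpoint for all test points. Hence $\mathcal E_{\rm naive}\le\max_t\mathcal E_t$, and
$$\Delta_{\rm naive}\le T\exp\left(-\frac{n\epsilon^2}{2(\alpha+\epsilon)}\right).\tag{2}$$

### 2.3 Preview of our Contribution

The union bound does not apply to CES. Suppose two checkpoints are nearly tied on the hold-out data, and each rejects a different group of probability close to $\alpha$. If a test point in either group tips the selection toward the checkpoint that rejects it, then $\mathcal E_{\rm ces}\approx2\alpha$, although both checkpoints are well calibrated. A near tie between two sums of $n$ terms can have probability of order $n^{-1/2}$, and $T$ checkpoints can create about $T$ disjoint opportunities for such a tie.

A priori, the situation could be much worse. There are $\binom T2$ pairs of checkpoints, and their losses may be heavy-tailed and arbitrarily dependent. The next section shows that none of this increases the order of the effect.

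### 2.4 Stability of the Selected Checkpoint

Let $K$ be the number of distinct checkpoints that CES selects for $k$ test points $Z_{n+1},\ldots,Z_{n+k}$. Define also
$$\rho=1-\max_{t\in[T]}\mathbb P[\hat t(Z_{n+1})=t\mid\mathcal D],$$
the proportion of test points that do not receive the most frequently selected checkpoint.

**Theorem 1.** *For every instance, every $k\ge2$ and every $\epsilon>0$,*
$$\mathbb E\big[K\,\mathbf 1\{K\ge2\}\big]\le3T\sqrt{\frac{k}{n+1}},\qquad\qquad \mathbb P[\rho>\epsilon]\le\frac{4.2\,T}{\sqrt{n\epsilon}}.$$

Taking $k=2$, replacing one of $n+1$ observations changes the empirical risk minimizer among $T$ models with probability at most $2.2\,T/\sqrt{n+1}$. No moment, margin, or density condition is needed. The construction behind Theorem 3(b) shows that the orders $T/\sqrt n$ and $T/\sqrt{n\epsilon}$ cannot be improved.

This also bears on the empirical similarity between CES and the naive benchmark reported in [2]. With probability $1-O(T/\sqrt n)$, CES selects the checkpoint that ordinary early stopping would select if given one more hold-out observation.

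The extra observation matters. Let $\ell_2=0$, and let $\ell_1$ equal $n-1/2$ with probability $1/n$ and $-1$ otherwise. If exactly one hold-out point takes the large value and the test point does not, then $\hat t_0=2$ while $\hat t(Z_{n+1})=1$. The probability of this event tends to $1/e$.

### 2.5 CES for Outlier Detection

The outlier detection method of [2, Algorithm 1] places no restriction on the losses and scores, so it corresponds to the general setting of Section 2.1. Comparing CES with its most frequently selected checkpoint gives the following guarantee.

**Theorem 2.** *For all $n$, $T$, $\alpha\in(0,1)$ and $\epsilon>0$,*
$$\Delta_{\rm ces}\le T\exp\left(-\frac{n\epsilon^2}{8(\alpha+\epsilon)}\right)+\frac{6T}{\sqrt{n\epsilon}}.$$

Both terms are necessary.

**Theorem 3.** *Assume $T\ge2$ and $0<4\epsilon\le\alpha\le1/2$.*

*(a) If $n\ge32/\alpha$, then $\Delta_{\rm ces}$ and $\Delta_{\rm naive}$ are both at least $\frac1{52}\min\{1,\,Te^{-32n\epsilon^2/\alpha}\}$.*

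*(b) If $n\ge64\alpha/\epsilon^2$, then*
$$\Delta_{\rm ces}\ge\frac14\min\left\{1,\frac{T}{27\sqrt{n\epsilon}}\right\}.$$

Let $n_{\rm ces}$ be the smallest integer such that $\Delta_{\rm ces}\le\delta$ for all $n\ge n_{\rm ces}$, and define $n_{\rm naive}$ likewise.

**Corollary 1.** *Assume $T\ge2$, $0<4\epsilon\le\alpha\le1/2$ and $0<\delta\le0.01$. Then, up to universal constants,*
$$n_{\rm naive}\asymp\frac{\alpha\log(T/\delta)}{\epsilon^2},\qquad n_{\rm ces}\asymp\frac{\alpha\log(T/\delta)}{\epsilon^2}+\frac{T^2}{\epsilon\,\delta^2}.$$

Thus, the sample complexity of CES is exponentially worse in both $T$ and $1/\delta$.

To read off the thresholds, fix $\alpha\le1/2$ and let $T\ge2$ depend on $n$. Then $\Delta_{\rm ces}\to0$ for every fixed $\epsilon$ if and only if $T=o(\sqrt n)$, whereas the corresponding condition for $\Delta_{\rm naive}$ is $\log T=o(n)$. Below the threshold,
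$$\mathcal E_{\rm ces}\le\alpha+O_{\mathbb P}\left(\sqrt{\frac{\log T}{n}}+\frac{T^2}{n}\right).$$
If $n^{1/4}\ll T\ll n^{1/2}$, Theorem 3(b) gives instances in which the excess error is larger than $T^2/(729n)$ with probability at least $1/4$. Up to a logarithmic factor, CES therefore keeps the rate of the naive benchmark only until $T\approx n^{1/4}$.

The same $\sqrt n$ threshold governs the joint behavior of the p-values $\hat u_j=u_{\hat t(Z_{n+j})}(Z_{n+j})$ of different inliers.

**Theorem 4.** *Let $n\to\infty$.*

*(a) If $T/\sqrt n\to0$, then along any sequence of instances with continuously distributed scores, $(\hat u_j)_{j\ge1}$ converges in distribution to an i.i.d. uniform sequence.*

*(b) If $T/\sqrt n\to\infty$, then every infinite exchangeable sequence of uniform variables on $[0,1]$ is the limit in distribution of $(\hat u_j)_{j\ge1}$ along some sequence of instances.*

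Above the threshold, marginal validity and symmetry among the test points are all that can be said in general. This has consequences for multiple testing.

**Corollary 2.** *For any $q,\omega\in(0,1)$ there is an integer $k$ with the following property. If $T/\sqrt n\to\infty$, there are instances in which BH at level $q$, applied to the CES p-values of $k$ inliers, has false discovery rate at least $1-\omega$ for all large $n$.*

### 2.6 CES for Classification and Quantile Regression

The supervised procedures in [2] derive the loss and the score from the same model output, which might seem to rule out the worst case.

The classification method uses the cross-entropy loss and the adaptive score of [21]. This score is the total estimated probability of the labels ranked above $y$, plus a uniform random fraction of the estimated probability of $y$. The method has a marginal and a label-conditional version.

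The quantile regression method selects a lower and an upper quantile model separately, each among $T$ checkpoints, using test-augmented pinball losses at levels $\alpha/2$ and $1-\alpha/2$. Its score is $\max\{q^{\rm lo}(x)-y,\ y-q^{\rm hi}(x)\}$, as in [22]. It outputs the convex hull of the labels that are not rejected, and an empty output may be replaced by the naive interval.

**Theorem 5.** *Consider either version of CES for classification with three classes, or CES for quantile regression. Let $\mathcal E$ be the probability, given $\mathcal D$, that the output set misses the test label.*

*(a) Under the conditions of Theorem 3(b), there are a distribution and $T$ checkpoints for which $\mathbb P[\mathcal E>\alpha+\epsilon]\ge\frac14\min\{1,T/(27\sqrt{n\epsilon})\}$.*

*(b) Fix $\alpha\in(0,1)$ and an integer $m>1/\alpha$. If $T/\sqrt n\to\infty$, there are distributions and checkpoints for which $\liminf_n\mathbb P[\mathcal E=1]\ge1/m$.*

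*(c) For quantile regression, it always holds that*
$$\mathbb P[\mathcal E>\alpha+\epsilon]\le T^2\exp\left(-\frac{n\epsilon^2}{8(\alpha+\epsilon)}\right)+\frac{17T}{\sqrt{n\epsilon}}.$$

Theorem 2 applies directly to classification with marginal coverage. Hence the threshold is exactly $\sqrt n$ both for that method and for quantile regression. Part (b) is close to the worst behavior compatible with marginal validity, since Markov's inequality gives $\mathbb P[\mathcal E=1]\le\alpha$.

### 2.7 CES for Regression

The lower bounds require a checkpoint to have a relatively small loss at a point that it scores as atypical. The following elementary observation shows that the effect disappears when the loss and the score rank the data in the same way.

**Proposition 1.** *If each $s_t$ is a strictly increasing function of $\ell_t$, then $\mathcal E_{\rm ces}\le\max_t\mathcal E_t$.*

In particular, CES with the squared-error loss and absolute residual scores [2, Algorithm 3] obeys the exponential bound in (2). Among the four main algorithms of [2], it is the only one that does so in general.

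### 2.8 Implementation Safeguards

There are two simple ways to protect the other procedures. The first is to space the stored checkpoints so that $T$ is small compared with $\sqrt{\alpha n}$.

The second is to report the p-value $\max\{u_{\hat t(z)}(z),u_{\hat t_0}(z)\}$, which amounts to taking the union of the CES and naive prediction sets. Its conditional error is at most $\min\{\mathcal E_{\rm ces},\mathcal E_{\rm naive}\}$, so it is marginally valid and also satisfies (2). This requires no further data or storage, but it may enlarge the prediction sets.

## 3 Numerical Examples

We evaluate the construction of Appendix A1 at $\alpha=0.1$ and $n=500$, the largest hold-out size in the experiments of [2], for the values of $T$ suggested there. The entries of Table 1 are rigorous bounds, not simulation results. They apply to all the procedures in Theorem 5.

| $T$ | $(m,\beta)$ | Conditional coverage | Probability for CES, in the construction | Probability for the naive benchmark, in any instance of Section 2.1 |
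|---|---|---|---|---|
| 100 | $(4,\,0.06)$ | $\le76\%$ | $\ge0.17$ | $\le2\times10^{-7}$ |
| 1000 | $(10,\,0.06)$ | $\le40\%$ | $\ge0.09$ | $\le10^{-42}$ |
| 1000 | $(20,\,0.05)$ | $0\%$ | $\ge0.04$ | $\le10^{-84}$ |

**Table 1.** Probability of drawing a hold-out sample with poor conditional coverage, at nominal level 90%. The parameters $m$ and $\beta$ are defined in Appendix A1.

The last column follows from (2). The CES column follows from Lemma A1 with $\gamma=0$ and a window of $T$ integers around $\mathbb E[S]$. In the three rows, $\operatorname{Var}(S)$ equals $720$, $6105$ and $16625$, and the Chernoff bound in relative entropy form gives $\mathbb P[G^c]\le0.011$, $0.026$ and $0.001$. By Chebyshev's inequality, the probability for CES is then at least $\{1-4\operatorname{Var}(S)/T^2-\mathbb P[G^c]\}/m$.

## 4 Discussion

Letting the test point take part in early stopping makes conformal inference exact on average, but it can make the realized coverage far more variable. The number of checkpoints is therefore a statistical parameter as well as a computational one. Nothing in the proofs is specific to neural networks, and the results apply whenever a model is selected from a finite list by a test-augmented additive loss.

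The lower bounds are worst-case statements about hand-built checkpoints. We do not claim that ordinary training typically produces such checkpoints, and it would be useful to identify properties of training paths that exclude them. Further, the constants have not been optimized, and the matching bounds concern deviations $\epsilon\le\alpha/4$. The exact order of $\mathbb P[\mathcal E_{\rm ces}>\lambda\alpha]$ as a function of large $\lambda$ remains open, as does the best constant in Theorem 1.

## A1 A Clock Made of Checkpoints

Throughout the Appendices, $N=n+1$. Fix an integer $m\ge2$ and numbers $\beta>0$, $\gamma\ge0$ with $m\beta+\gamma\le1$. Each observation has a type $X\in\{0,*,1,\ldots,m\}$. Each type $j\in[m]$ has probability $\beta$, type $*$ has probability $\gamma$, and type $0$ takes the remaining mass. Put $v(j)=j$ for $j\in[m]$ and $v(0)=v(*)=0$, and let $S=\sum_{i=1}^nv(X_i)$.

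The checkpoints are labeled by a finite set $\mathcal C$ of integers, and their losses are
$$\ell_c(x)=\big(v(x)-c/N\big)^2.$$
Up to a term that does not depend on $c$, the augmented loss for a test point of type $x$ equals
$$\big(c-S-v(x)\big)^2/N.\tag{A1}$$
Therefore, if $S+v(x)\in\mathcal C$, CES selects that checkpoint, by a margin of at least $1/N$.

Given a residue $r$, we say that checkpoint $c$ *flags* type $*$ and the unique type $j\in[m]$ with $j\equiv c-r\pmod m$. The scores may be chosen in any way such that, under each checkpoint, flagged points score strictly higher than unflagged ones.

Let $n_x$ be the number of hold-out points of type $x$, and define
$$G=\{1+n_*+n_j<\alpha N\text{ for all }j\in[m]\}.$$
On $G$, every checkpoint assigns a p-value strictly below $\alpha$ to every point that it flags.

**Lemma A1.** *Let $T\ge m$, and let $I$ be a set of $mM$ consecutive integers. One can choose $r$, a set $\mathcal C$ with $|\mathcal C|\le T$, and an event $H\subseteq G$ with*
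$$\mathbb P[H]\ge\frac1m\min\left\{1,\frac{\lfloor T/m\rfloor}{M}\right\}\mathbb P[G,\ S\in I],$$
*such that, on $H$, every test point of type other than $0$ is flagged by the checkpoint selected for it. In particular, $\mathcal E_{\rm ces}\ge\gamma+m\beta$ on $H$.*

*Proof.* Choose $r$ such that $\mathbb P[G,\,S\in I,\,S\equiv r]\ge\mathbb P[G,\,S\in I]/m$. Exactly $M$ integers $\sigma\in I$ are congruent to $r$. Let $I_0$ contain the $\min\{M,\lfloor T/m\rfloor\}$ of them with the largest values of $\mathbb P[G,\,S=\sigma]$. Set
$$\mathcal C=\{\sigma+j:\sigma\in I_0,\ j\in[m]\},\qquad H=G\cap\{S\in I_0\}.$$
The bound on $\mathbb P[H]$ follows. On $H$, a test point of type $j\in[m]$ receives checkpoint $c=S+j$ by (A1), and this checkpoint flags it because $c-r\equiv j$. Type $*$ is flagged by all checkpoints. ∎

On $H$, the types $1,\ldots,m$ receive distinct checkpoints, so $\rho\ge\beta$ as well.

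## A2 Mathematical Proofs

**Proof of (1).** Let $l=\lfloor\alpha N\rfloor$ and $p=\alpha+\epsilon$. We may assume $l\ge1$ and $p<1$, since otherwise the probability is zero. Checkpoint $t$ rejects $z$ if and only if $s_t(z)$ exceeds $Q$, the $l$-th largest hold-out score. Let $a$ satisfy $\mathbb P[s_t(Z_1)>a]\le p\le\mathbb P[s_t(Z_1)\ge a]$.

If $\mathcal E_t>p$, then $Q<a$, so at most $l-1\le\alpha n$ hold-out scores are greater than or equal to $a$. This event has probability at most $\mathbb P[\operatorname{Bin}(n,p)\le\alpha n]\le e^{-n\epsilon^2/(2p)}$, by the Chernoff bound. ∎

**Proof of Theorem 1.** Since $K\le T$, we may assume $T\ge2$ and $k\le N/9$ when proving the first inequality.

*Step 1: reduction to a finite grid.* Let $W_{i,a}$, for $i\in[N]$ and $a\in[k]$, be i.i.d. from $P$. For $x\in[k]^N$, define
$$A_t(x)=\sum_{i=1}^N\ell_t(W_{i,x_i}).$$
Say that $t'$ *beats* $t$ at $x$ if $(A_{t'}(x),t')$ precedes $(A_t(x),t)$ in lexicographic order. The unique unbeaten checkpoint *wins* at $x$.

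The *line* through $x$ in direction $i$ consists of the $k$ points $x^{i\to a}$ obtained by setting the $i$-th coordinate equal to $a\in[k]$. Let $V_i(x)$ be the number of checkpoints that win at some, but not all, points of this line.

For fixed $x$ and $i$, the line corresponds to $n$ common observations and $k$ alternatives for the remaining one. Hence $V_i(x)$ has the same distribution as $K\mathbf 1\{K\ge2\}$. It thus suffices to prove that, for every fixed array $W$,
$$\frac1N\sum_{i=1}^N\mathbb E_x[V_i(x)]\le3T\sqrt{k/N},\tag{A2}$$
where $\mathbb E_x$ denotes the uniform average over $[k]^N$.

*Step 2: an inequality on each line.* For every $t$, fix an ordered list of its $T-1$ competitors. Let $J_t(x)$ be the position in this list of the first competitor that beats $t$ at $x$, with $J_t(x)=T$ if $t$ wins.

For $j<T$, let $t'$ be the $j$-th competitor of $t$. Let $a^+_{t,j,i}$ be a minimizer and $a^-_{t,j,i}$ a maximizer of $a\mapsto\ell_{t'}(W_{i,a})-\ell_t(W_{i,a})$. These indices do not depend on $x$. On any line in direction $i$, additivity of the loss implies two facts:

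- if $t'$ beats $t$ somewhere on the line, it does so at $a^+_{t,j,i}$;
- if $t'$ beats $t$ at $a^-_{t,j,i}$, it does so everywhere on the line.

Define
$$\psi_{t,j,i}(a)=\mathbf 1\{a=a^+_{t,j,i}\}-\mathbf 1\{a=a^-_{t,j,i}\}\quad(j<T),\qquad\psi_{t,T,i}=0.$$
Fix $t$, $i$ and $x$, and abbreviate $J(a)=J_t(x^{i\to a})$. We claim that
$$\sum_{a=1}^k\psi_{t,J(a),i}(a)\ \ge\ \mathbf 1\{t\text{ wins at some, but not all, points of the line}\}.\tag{A3}$$

Let $j_0=\min_aJ(a)$ and $j_1=\max_aJ(a)$. If $j_0=T$, both sides vanish, so suppose $j_0<T$. By the first fact, $J(a^+_{t,j_0,i})=j_0$. The positive indicators in the sum therefore contribute at least $1$.

Next, suppose a negative indicator is active at $a$, meaning that $J(a)<T$ and $a=a^-_{t,J(a),i}$. By the second fact, the competitor in position $J(a)$ beats $t$ on the whole line. Hence $J(a)=j_1$ and $a=a^-_{t,j_1,i}$. So at most one negative indicator is active, and none is active if $j_1=T$, that is, if $t$ wins somewhere on the line. This proves (A3).

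Put $\Psi_{t,j}(x)=\sum_{i=1}^N\psi_{t,j,i}(x_i)$. Averaging (A3) over $x$ and summing over $t$ and $i$ gives
$$\sum_{i=1}^N\mathbb E_x[V_i(x)]\le k\sum_{t=1}^T\mathbb E_x\big[\Psi_{t,J_t(x)}(x)\big].\tag{A4}$$

*Step 3: an entropy bound.* For fixed $t$ and $j$, the summands of $\Psi_{t,j}$ are independent under $\mathbb E_x$. Each one either vanishes identically or takes the values $1$ and $-1$ with probability $1/k$ each, and is zero otherwise.

Set $\lambda=\sqrt{2k/N}$. Since $\lambda^2\le2/9$, we have $2(\cosh\lambda-1)\le1.02\lambda^2$, and therefore
$$\log\mathbb E_x\big[e^{\lambda\Psi_{t,j}}\big]\le\frac{2N}{k}(\cosh\lambda-1)\le2.04.$$
Let $w_j=1/\{j(j+1)\}$ for $j<T$ and $w_T=1/T$. These weights sum to one, and
$$w_{J_t}e^{\lambda\Psi_{t,J_t}}\le\sum_{j=1}^Tw_je^{\lambda\Psi_{t,j}}.$$
Taking logarithms, averaging over $x$ and applying Jensen's inequality yields
$$\lambda\,\mathbb E_x[\Psi_{t,J_t}]\le\mathbb E_x[\log(1/w_{J_t})]+2.04.\tag{A5}$$

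*Step 4: random lists.* The left side of (A4) does not depend on the lists, so we may choose them uniformly at random and average. Fix $x$, and draw $t$ uniformly from $[T]$. Then $t$ followed by its list is a uniform permutation of $[T]$.

For $0\le j<T$, the event $J_t(x)>j$ says that the first element of this permutation is the best of the first $j+1$. Its probability is $1/(j+1)$. Thus $J_t(x)$ has distribution exactly $(w_j)$, whatever $x$ is.

The average of $\log(1/w_{J_t})$ is consequently the entropy of $(w_j)$. Splitting the last atom can only increase the entropy, so this is at most
$$\sum_{j\ge1}\frac{\log\{j(j+1)\}}{j(j+1)}=\log2+\sum_{j\ge2}\frac1j\log\frac{j+1}{j-1}\le\log2+\sum_{j\ge2}\frac{2}{j^2-1}=\log2+\frac32<2.2.$$
Here we used summation by parts and the bound $\int_{j-1}^{j+1}dv/v\le\frac1{j-1}+\frac1{j+1}$.

By (A4) and (A5), the left side of (A2) is at most
$$\frac kN\cdot\frac{4.24\,T}{\lambda}=\frac{4.24}{\sqrt2}\,T\sqrt{k/N}\le3T\sqrt{k/N}.$$
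This proves the first inequality.

*Step 5: the bound on $\rho$.* We may assume $\epsilon<1$. Take $k=\lceil1/\epsilon\rceil+1\le3/\epsilon$, and write $p_t=\mathbb P[\hat t(Z_{n+1})=t\mid\mathcal D]$. On the event $\rho>\epsilon$,
$$\mathbb P[K=1\mid\mathcal D]=\sum_tp_t^k\le(1-\epsilon)^{k-1}\le e^{-1}.$$
Hence $2(1-e^{-1})\,\mathbb P[\rho>\epsilon]\le3T\sqrt{3/(n\epsilon)}$, which implies the second inequality. ∎

**Proof of Theorem 2.** Let $t^\circ$ maximize $p_t$. This index depends only on $\mathcal D$, and CES uses it except on a set of test points of probability $\rho$. Therefore,
$$\mathcal E_{\rm ces}\le\mathcal E_{t^\circ}+\rho\le\max_t\mathcal E_t+\rho.\tag{A6}$$
Apply (1), with a union bound, and Theorem 1, both with $\epsilon/2$ in place of $\epsilon$. The result follows because $4.2\sqrt2<6$. ∎

**Proof of Theorem 3.** *(a)* Let $p=\alpha+2\epsilon$, so that $\alpha\le p\le3\alpha/2\le3/4$. Let $F$ be the distribution function of $\operatorname{Bin}(n,p)$, and put
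$$b=\lfloor\alpha n\rfloor-1,\qquad T'=\min\big\{T,\ \lceil1/(26F(b))\rceil\big\}.$$
Let $Z=(B_1,\ldots,B_{T'})$ have independent Bernoulli$(p)$ coordinates, and set $\ell_t(Z)=s_t(Z)=B_t$.

Suppose that one checkpoint $t$ has $L_t\le b$ and all others have hold-out loss at least $b+2$. Then both methods select $t$ for every test point, and they reject whenever $B_t=1$. Both conditional errors are therefore at least $p>\alpha+\epsilon$. This event has probability $T'F(b)\{1-F(b+1)\}^{T'-1}$.

The ratio of the binomial probabilities at $b+1$ and at $b$ is
$$\frac{(n-b)p}{(b+1)(1-p)}\le\frac{3\alpha n/2}{(\alpha n/2)(1/4)}=12.$$
Hence $F(b+1)\le13F(b)$ and $(T'-1)F(b+1)\le1/2$. The event above thus has probability at least $\frac12\min\{TF(b),1/26\}$.

It remains to bound $F(b)$ from below. A binomial variable with integer mean has that integer as a median [23], so $\mathbb P[\operatorname{Bin}(n,b/n)\le b]\ge1/2$. Applying the Cauchy–Schwarz inequality to the likelihood ratio gives
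$$\frac14\le F(b)\left(1+\frac{(p-b/n)^2}{p(1-p)}\right)^n\le F(b)\exp\left(\frac{32n\epsilon^2}{\alpha}+\frac{32}{\alpha n}\right).$$
The last step uses $0\le p-b/n\le2\epsilon+2/n$ and $p(1-p)\ge\alpha/4$. Since $\alpha n\ge32$, we obtain $F(b)\ge e^{-32n\epsilon^2/\alpha}/(4e)$. The claim follows because $4e<26$.

*(b)* Apply Lemma A1 with $m=2$, $\beta=3\epsilon$ and $\gamma=\alpha-4\epsilon$, so that $\gamma+m\beta=\alpha+2\epsilon$. The assumptions imply $n\epsilon\ge256$.

Each count $n_*+n_j$ is $\operatorname{Bin}(n,\alpha-\epsilon)$. By Chebyshev's inequality, it exceeds $\alpha n-n\epsilon/2$ with probability at most $4\alpha/(n\epsilon^2)\le1/16$. Hence $\mathbb P[G]\ge7/8$.

Further, $\operatorname{Var}(S)\le15n\epsilon$, so $|S-\mathbb E[S]|<8\sqrt{n\epsilon}$ with probability at least $3/4$. The integers in this range lie in a set $I$ of $2M$ consecutive integers, where $M=\lceil8\sqrt{n\epsilon}\rceil+1\le9\sqrt{n\epsilon}$. Thus $\mathbb P[G,\,S\in I]\ge1/2$, and the result follows from $\lfloor T/2\rfloor\ge T/3$. ∎

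**Proof of Corollary 1.** The upper bounds follow from (2) and Theorem 2. For the lower bounds, let $n^\star$ denote either $n_{\rm ces}$ or $n_{\rm naive}$.

First, $n^\star\ge1/\alpha$. Indeed, take $n=\lceil1/\alpha\rceil-1$ and a single checkpoint with a continuous score. A test score larger than all hold-out scores is rejected. The conditional error therefore exceeds $\alpha+\epsilon$ with probability at least $(1-5\alpha/4)^{1/\alpha}\ge(3/8)^2>\delta$.

Next, let $n_1=\alpha\log\{T/(53\delta)\}/(32\epsilon^2)$. By Theorem 3(a), the failure probability exceeds $\delta$ at every integer $n\in[32/\alpha,n_1]$. So either $n^\star\ge n_1$, or $n_1\le33/\alpha\le33n^\star$. Since $T/\delta\ge200$, we have $n_1\asymp\alpha\log(T/\delta)/\epsilon^2$, which gives the first term.

Finally, let $n_2=T^2/(109^2\epsilon\delta^2)$. By Theorem 3(b), $\Delta_{\rm ces}>\delta$ at every integer $n\in[64\alpha/\epsilon^2,n_2]$. So either $n_{\rm ces}\ge n_2$, or $n_2\le65\alpha/\epsilon^2$. In the latter case, $n_2$ is at most a constant multiple of the first term. ∎

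**Proof of Theorem 4.** *(a)* Fix $k$. By Theorem 1, $\rho\to0$ in probability. Thus, with probability tending to one, the first $k$ test points all receive the checkpoint $t^\circ$ of (A6).

Let $\bar F_t$ be the survival function of $s_t(Z_1)$. The Dvoretzky–Kiefer–Wolfowitz inequality and a union bound give
$$\max_t\sup_z|u_t(z)-\bar F_t(s_t(z))|\to0$$
in probability. Given $\mathcal D$, the variables $\bar F_{t^\circ}(s_{t^\circ}(Z_{n+j}))$ are i.i.d. uniform, which proves the claim.

*(b)* By de Finetti's theorem, the target sequence can be represented as $U_j=g(\xi,\eta_j)$, where $g$ is measurable and $\xi,\eta_1,\eta_2,\ldots$ are i.i.d. uniform on $[0,1]$.

Fix $m\ge2$. Let $Z=(X,\eta,\zeta)$ have independent coordinates, with $X$ uniform on $[m]$ and $\eta,\zeta$ uniform on $[0,1]$. Use the losses of Appendix A1, let $\mathcal C$ consist of the $T$ integers closest to $\mathbb E[S]$, and define
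$$s_c(Z)=1-g\left(\frac{\{(c-X)\bmod m\}+\zeta}{m},\ \eta\right).$$
Each score is uniformly distributed, and there are at most $m$ distinct score functions. Hence $u_c(z)-\{1-s_c(z)\}\to0$ in probability, uniformly in $c$ and $z$.

Since $\operatorname{Var}(S)=O(n)$ and $T/\sqrt n\to\infty$, the set $\mathcal C$ contains $S+1,\ldots,S+m$ with probability tending to one. On that event, test point $j$ receives checkpoint $S+X_{n+j}$, by (A1). Therefore, $(\hat u_j)$ converges in distribution to
$$U_j^{(m)}=g\big((R+\zeta_j)/m,\ \eta_j\big),$$
where $R$ has the law of $S\bmod m$, which is uniform on $\{0,\ldots,m-1\}$, and is independent of all $\zeta_j$ and $\eta_j$.

Now let $m\to\infty$ along powers of two. For bounded continuous functions $\phi_1,\ldots,\phi_k$, put $h_j(a)=\int_0^1\phi_j(g(a,\eta))\,d\eta$. By bounded martingale convergence,
$$\mathbb E\prod_{j=1}^k\phi_j(U_j^{(m)})=\mathbb E\prod_{j=1}^k\mathbb E\big[h_j(\xi)\mid\lfloor m\xi\rfloor\big]\longrightarrow\mathbb E\prod_{j=1}^kh_j(\xi)=\mathbb E\prod_{j=1}^k\phi_j(U_j).$$
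Weak convergence on $[0,1]^{\mathbb N}$ is metrizable, so letting $m$ grow slowly enough with $n$ completes the proof. ∎

**Proof of Corollary 2.** Fix an integer $m>2/q$. Put $a_0=0$ and $a_r=2^{r-m}/m$ for $r\in[m]$. Draw $R$ uniformly from $[m]$. Given $R=r$, draw $U_1,U_2,\ldots$ independently from the law that has density $m$ on $(a_{r-1},a_r]$ and spreads its remaining mass uniformly over $(1/m,1]$. This sequence is exchangeable with uniform marginals, and
$$\mathbb P[U_1\le a_r\mid R=r]\ge ma_r/2>a_r/q.$$

By the law of large numbers, we can choose $k$ such that, with probability greater than $1-\omega$, the number $j$ of values $U_1,\ldots,U_k$ not exceeding $a_R$ is larger than $ka_R/q$. On that event, the $j$-th order statistic satisfies $U_{(j)}<qj/k$.

The set of vectors satisfying this inequality for some $j$ is open, and BH makes a rejection on it. When all test points are inliers, the false discovery rate equals the probability of making a rejection. Theorem 4(b) and the portmanteau theorem complete the proof. ∎

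**Proof of Theorem 5.** We show that each procedure can reproduce the construction of Lemma A1, in the sense that $\mathcal E\ge\gamma+m\beta$ on $H$. The type $X$ serves as the feature.

*Classification.* Let the true label always equal $1$, so that the marginal and label-conditional p-values of the true label coincide. Put $p_c(x)=0.45\exp\{-\kappa\ell_c(x)\}$, where $\kappa>0$ is small enough that $p_c(x)\ge0.4$ for all $c$ and $x$. Writing $p=p_c(x)$, let checkpoint $c$ output the class probabilities
$$\left(p,\ \tfrac12,\ \tfrac12-p\right)\ \text{ if it flags }x,\qquad\left(p,\ \tfrac{1-p}2,\ \tfrac{1-p}2\right)\ \text{ otherwise}.$$

The cross-entropy loss is a constant plus $\kappa\ell_c(x)$, so the selection is the same as in Appendix A1. At a flagged point, the true label is ranked second and its adaptive score is at least $1/2$. At an unflagged point, it is ranked first and its score is at most $0.45$. Hence Lemma A1 applies.

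*Quantile regression.* Let $\theta=1-\alpha/2>1/2$. The pinball loss of an upper quantile $q$ is $\theta(y-q)$ if $y>q$, and $(1-\theta)(q-y)$ otherwise. Put $y_0=1/\{2(1-\theta)\}-1>0$. Choose $\kappa>0$, and then $\eta>0$, such that
$$N\kappa\max_{c,x}\ell_c(x)<\min\{y_0/2,\ 2\theta-1\},\qquad2N\eta<\min\{\kappa/N,\ y_0/2,\ 1\}.\tag{A7}$$
Let $Y$ be uniform on $[-\eta,\eta]$ and independent of $X$. Let all lower quantile models equal $-2$. With $\bar\ell_c=1+\kappa\ell_c$, define
$$q^{\rm hi}_c(x)=\begin{cases}-\bar\ell_c(x)/\theta\ \in(-2,-1),&\text{if }c\text{ flags }x,\\[2pt] \bar\ell_c(x)/(1-\theta)\ \ge2+2y_0,&\text{otherwise.}\end{cases}$$

In both cases, the pinball loss at $y=0$ equals $\bar\ell_c(x)$. This loss is 1-Lipschitz in $y$, and the margin in (A1) becomes $\kappa/N>2N\eta$. Hence, on $H$, every candidate $(x,y)$ with $x\ne0$ and $|y|\le\eta$ receives a checkpoint that flags $x$.

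For $|y|\le\eta$, the score is positive at flagged points and equals $-2-y$ at unflagged points. On $G$, each checkpoint flags fewer than $\lfloor\alpha N\rfloor$ hold-out points, so its rejection threshold lies in $[-2-\eta,-2+\eta]$.

Now work on $H$ and take $x\ne0$. Every $y\in[-\eta,\eta]$ is rejected, because it is flagged. Every $y<-\eta$ is also rejected, because its score is at least $-2-y>-2+\eta$ under all checkpoints. The accepted labels, and hence their convex hull, lie in $(\eta,\infty)$ and miss $Y$.

Replacing an empty output by the naive interval does not change this conclusion. If $x=*$, all checkpoints reject $Y$, including the naive one. If $x\in[m]$, the output is not empty. Indeed, $\mathcal C$ contains a checkpoint that does not flag $x$. At $y=y_0$, the test loss is $\bar\ell_c(x)-(1-\theta)y_0$ for such checkpoints and $\bar\ell_c(x)+\theta y_0$ for the others. By (A7), this advantage of $y_0$ outweighs all other differences in the augmented loss. So the selected checkpoint does not flag $x$, the score of $y_0$ is $-2-y_0<-2-\eta$, and $y_0$ is accepted.

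*Conclusion.* Part (a) follows with the parameters used for Theorem 3(b).

For part (b), take $\beta=1/m<\alpha$, $\gamma=0$ and $M=\lfloor T/m\rfloor$, and center $I$ at $\mathbb E[S]$. Then $\mathbb P[G,\,S\in I]\to1$ by Chebyshev's inequality, and $\gamma+m\beta=1$.

For part (c), define $\rho_{\rm lo}$ and $\rho_{\rm hi}$ for the two selection rules. The convex hull and the replacement of empty outputs can only enlarge the prediction set. As in (A6), $\mathcal E$ is therefore at most $\rho_{\rm lo}+\rho_{\rm hi}$ plus the largest conditional error among the $T^2$ fixed pairs of checkpoints. Apply (1) with $\epsilon/2$ to each pair, and Theorem 1 with $\epsilon/4$ to each selection rule. ∎

**Proof of Proposition 1.** Let $l=\lfloor\alpha N\rfloor$. If $l=0$, nothing is rejected. Otherwise, let $Q_t$ be the $l$-th largest of $\ell_t(Z_1),\ldots,\ell_t(Z_n)$, so that checkpoint $t$ rejects $z$ if and only if $\ell_t(z)>Q_t$.

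Let $t'$ minimize $L_t+Q_t$. If CES rejects $z$ and $t=\hat t(z)$, then
$$L_{t'}+\ell_{t'}(z)\ge L_t+\ell_t(z)>L_t+Q_t\ge L_{t'}+Q_{t'}.$$
Thus checkpoint $t'$ also rejects $z$. Since $t'$ does not depend on $z$, it follows that $\mathcal E_{\rm ces}\le\mathcal E_{t'}$. ∎
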